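# The Fair OWA One-to-one Assignment Problem: Tight Inapproximability and Parameterized Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** In the fair OWA assignment problem, $n$ objects are matched with $n$ agents so as to maximize an ordered weighted average of the utilities, with non-increasing weights. Lesca, Minoux and Perny proved this problem NP-hard. We show that, for non-negative data encoded in binary, it is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, whereas ratio $n$ is attainable. More generally, fix any polynomial-time computable family of weight vectors with $\kappa\ge n^{\Omega(1)}$ distinct binary orders of magnitude. Then ratio $2\kappa$ is attainable and ratio $\kappa^{1-\varepsilon}$ is NP-hard. We also prove that exact solution is W[1]-hard in the number $k$ of distinct positive weights. Under the Strong Exponential Time Hypothesis, it cannot be achieved in time $O(n^{2k-\varepsilon})$ for any fixed $k\ge2$, so the exponent of the known $O(n^{2k+3})$ algorithm is optimal up to the additive constant 3.

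**Keywords** Assignment problem · Fairness · Ordered Weighted Average · Inapproximability · Parameterized complexity

## 1 Introduction

When indivisible objects are shared among agents, the assignment with the largest total utility may leave some agents with very little. A classical remedy is to weight each agent according to his or her rank in the distribution of utilities, the worst-off receiving the largest weights. Such criteria are well understood axiomatically [14]. This paper is about how closely, and how quickly, they can be optimized when each agent receives one object.

Let $a_1,\dots,a_n$ be the agents and $o_1,\dots,o_n$ the objects, and let $U_{ij}$ be the utility of $o_j$ for $a_i$. An assignment $\pi$ is a perfect matching between agents and objects. It induces a utility vector $u(\pi)$, whose non-decreasing rearrangement is denoted $u^\uparrow(\pi)$. Given weights $w_1\ge\dots\ge w_n\ge0$, the value of $\pi$ is

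$$\psi_w(u(\pi))=\sum_{i=1}^n w_i\,u_i^\uparrow(\pi).\tag{1}$$

This is an ordered weighted average (OWA) [15], called *fair* because the weights are non-increasing. Equivalently, it is a non-negative combination of the Lorenz components $L_\lambda(u)=u_1^\uparrow+\dots+u_\lambda^\uparrow$.

The difficulty of maximizing (1) can be seen on a small example:

$$U=\begin{pmatrix}1&0&0\\10&100&0\\0&10&1\end{pmatrix},\qquad w=(100,10,1).$$

Taken separately, the best achievable values of $u^\uparrow_1,u^\uparrow_2,u^\uparrow_3$ are $1$, $10$ and $100$. Each rank could therefore contribute 100 to (1). The identity assignment has sorted vector $(1,1,100)$ and value 210: it is ideal for ranks 1 and 3. The only assignment that is ideal for rank 2 has sorted vector $(0,10,10)$ and value 110. Thus rank 2 is in conflict with the other two, and $\psi_w$ roughly measures the size of a conflict-free set of ranks. We will see that conflicts between ranks can reproduce an arbitrary graph.

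Section 2 states the problem, reviews earlier work and compares it with our results. Section 3 contains the main result, which strengthens the NP-hardness theorem of Lesca, Minoux and Perny [11] to a tight inapproximability theorem. Section 4 deals with exact algorithms. It answers negatively, unless FPT = W[1], the question of fixed-parameter tractability raised in [11]. Section 5 lists some remaining questions.

## 2 The fair OWA assignment problem

All numbers are encoded in binary. We take the weights to be integers, which amounts to rescaling them. The decision problem, named as in [11], is the following.

> FAIR OWA MULTIAGENT ASSIGNMENT (FOWAMA)
> INSTANCE: An $n\times n$ matrix $U$ of non-negative integers, integers $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$, and a number $Q$.
> QUESTION: Is $\psi_w(u(\pi))\ge Q$ for some assignment $\pi$?

An algorithm *approximates FOWAMA within $\rho$* if, given $U$ and $w$, it returns an assignment whose value is at least $1/\rho$ times the optimum. Two parameters of $w$ will be used:

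$$k(w)=|\{w_i: w_i>0\}|,\qquad \kappa(w)=|\{\lfloor\log_2w_i\rfloor: w_i>0\}|.$$

The first counts the distinct positive weights, and the second counts their orders of magnitude.

In applications the weights usually follow a rule chosen in advance. We call *weight scheme* a sequence $(w^{(n)})_{n\ge1}$ of weight vectors as above, where $w^{(n)}$ has size $n$ and is computable in time polynomial in $n$. For a scheme we write $k_n=k(w^{(n)})$ and $\kappa_n=\kappa(w^{(n)})$. For instance, the Gini scheme $w_i=2(n-i)+1$ has $k_n=n$, and the geometric scheme $w_i=2^{n-i}$ has $k_n=\kappa_n=n$.

An assignment maximizing a single component $L_\lambda$ can be found in polynomial time [5]. Lesca, Minoux and Perny [11] proved that FOWAMA is NP-complete. Their reduction uses exponentially large numbers and weights tailored to the instance, and its relative gap is exponentially small. They also gave an $O(n^{2k+3})$ algorithm, where $k=k(w)$, and asked whether the problem is fixed-parameter tractable (FPT) in $k$. Nguyen and Weng [12] bounded the quality of the max-sum assignment by a ratio that depends on the data.

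Hastings, Oren and Reingold [8] optimize the average utility over an interval of ranks, and use this to approximate more general OWA functions. One version of their abstract also announces membership in FPT and a polynomial-time approximation scheme for fair OWA functions; the publisher's version is worded differently. Our comparison with [8] is limited to these abstracts. For the problem defined above, Theorem 1 excludes an approximation scheme unless P = NP, and Theorem 2 excludes an FPT algorithm in $k$ unless FPT = W[1].

For the *minimization* of rank-weighted costs, constant ratios are known for stable marriage [4] and for load balancing and clustering [1]. In that setting very small weights can be neglected, because they multiply the smallest costs. In (1) they multiply the largest utilities, and our reduction relies on this difference. Finally, the lower bounds known for OWA optimization over scenarios [10] concern a model in which each agent–object pair carries a whole vector of costs, and they do not cover FOWAMA.

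Besides P ≠ NP and FPT ≠ W[1], we use two standard hypotheses [9]. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $p$ variables cannot be solved in time $2^{o(p)}$. Its strong form (SETH) states that, for every $\eta>0$, there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\eta)p})$.

## 3 Approximability of the FOWAMA problem

We reduce from the following problem.

> MAXIMUM INDEPENDENT SET (MIS)
> INSTANCE: A graph $H$ with vertex set $\{1,\dots,p\}$ and $q\ge1$ edges.
> TASK: Find an independent set of maximum size $\alpha(H)$.

Zuckerman [16], derandomizing a result of Håstad [7], proved that for every $\eta>0$ it is NP-hard to approximate MIS within $p^{1-\eta}$. His theorem is stated for cliques, which is equivalent by complementation.

Two ingredients of the reduction are borrowed. Choosing utilities inversely proportional to the weights comes from [11]. Passing to tuples of vertices is the classical graph product technique [3], which serves here to make the number of agents almost linear in the number of competing ranks.

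### 3.1 Reduction from MIS to FOWAMA

Fix a graph $H$, an integer $c\ge1$ and a weight vector $w$ of size $n$. Let $t_1,\dots,t_N$ be the $c$-tuples of vertices of $H$, repetitions allowed, whose entries form an independent set. Thus $N\le p^c$. Let

$$T(m)=w_{n-m+1}+\dots+w_n\qquad(0\le m\le n)$$

be the total weight of the $m$ best-off agents. The function $T$ is non-decreasing, and $T(0)=0$. Each tuple will be attached to a position where $T$ grows sharply.

**Definition 1** *A* ladder *consists of positive integers $s,m_1,\dots,m_N$ such that, with $m_0=0$:*

*i) $m_j-m_{j-1}\ge2sq$ for $j=1,\dots,N$, and $m_N+2sq\le n$;*

*ii) $T(m_j)>0$ and $T(m_j-s)\le T(m_j)/n$ for $j=1,\dots,N$.*

Lemma 1 will show that a ladder exists when $\kappa(w)$ is large enough. Suppose for now that one is given.

*The growing path.* Consider a path with vertices $-N,\dots,N$, in which even vertices are agents and odd vertices are objects. Its edges are $f_i=\{i,i+1\}$ for $-N\le i<N$, and $f_i$ is called even or odd according to $i$. Let $P_0=\emptyset$ and

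$$P_j=\{f_{-j},\dots,f_{j-1}\}\qquad(1\le j\le N).$$

This subpath has $j$ even edges and $j$ odd edges, and its maximum matchings have size $j$. Its two end edges have opposite parities. Let $P_j^{\rm ev}$ be $P_j$ without its odd end edge, and let $P_j^{\rm od}$ be $P_j$ without its even end edge. Then

$$P_{j-1}\subseteq P_j^{\rm ev}\subseteq P_j,\qquad P_{j-1}\subseteq P_j^{\rm od}\subseteq P_j.\tag{2}$$

**Remark 1** *A path with $2j-1$ edges has exactly one matching of size $j$. For $P_j^{\rm ev}$ this matching consists of the even edges of $P_j$, so it contains $f_0$. For $P_j^{\rm od}$ it consists of the odd edges of $P_j$, so it contains $f_{-1}$. The edges $f_0$ and $f_{-1}$ share a vertex.*

*The nested graphs.* For each edge of $H$, take $2s$ copies of the path. Add $m_N-2sqN$ isolated agent–object edges, numbered arbitrarily. All these components are vertex-disjoint. Each side of the resulting bipartite graph has at most
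$$2sq(N+1)+m_N-2sqN=m_N+2sq\le n$$
vertices. We add isolated vertices to obtain exactly $n$ agents and $n$ objects.

For $j=1,\dots,N$ we define a set of edges $G_j$. It contains the first $m_j-2sqj$ isolated edges. Moreover, in each path attached to an edge $\{x,y\}$ of $H$ with $x<y$, it contains

- $P_j^{\rm ev}$ if $x$ occurs in $t_j$;
- $P_j^{\rm od}$ if $y$ occurs in $t_j$;
- $P_j$ if neither occurs.

These cases are exclusive, since the entries of $t_j$ are independent. By Definition 1(i), the numbers $m_j-2sqj$ are non-negative and non-decreasing. Together with (2), this gives $G_1\subseteq\dots\subseteq G_N$. A maximum matching of $G_j$ has $2sqj+(m_j-2sqj)=m_j$ edges.

*Definition of utilities.* Let $Z=\prod_{j=1}^NT(m_j)$. The utility of an agent–object pair $e$ is the integer

$$U_e=\sum_{j:\ e\in G_j}\frac{Z}{T(m_j)}.\tag{3}$$

In particular, pairs outside $G_N$ have utility 0.

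### 3.2 Preliminary results

**Lemma 1** *Let $b=\lceil\log_2n\rceil$. If $\kappa(w)>4q(N+1)(b+1)(2b+1)$, then a ladder exists and can be computed in polynomial time.*

*Proof* Write $\tilde w_m=w_{n+1-m}$, so that $\tilde w$ is non-decreasing and $T(m)=\tilde w_1+\dots+\tilde w_m$. Let $\kappa=\kappa(w)$. Let $z_1<\dots<z_\kappa$ be the first indices at which the different values of $\lfloor\log_2\tilde w_m\rfloor$, for $\tilde w_m>0$, occur. With $r=2b+1$ we have

$$\tilde w_{z_{i+r}}\ge2^{r-1}\tilde w_{z_i}\ge n^2\tilde w_{z_i}\qquad(1\le i\le\kappa-r).$$

Call *windows* the intervals $(z_{1+(i-1)r},\,z_{1+ir}]$ for $1\le i\le\lfloor(\kappa-1)/r\rfloor$. They are disjoint, and by hypothesis there are at least $4q(N+1)(b+1)$ of them. Every window $(x,y]$ satisfies

$$T(y)>0\quad\text{and}\quad T(x)\le n\tilde w_x\le\tilde w_y/n\le T(y)/n.\tag{4}$$

The length of each window lies in $(s/2,s]$ for one of the $b+1$ values $s\in\{1,2,4,\dots,2^b\}$. Hence some value $s$ is shared by at least $4q(N+1)$ windows. List these from left to right, and let $m_j$ be the right end of the $4qj$-th one, for $j=1,\dots,N+1$.

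The interval $(m_{j-1},m_j]$ contains $4q$ windows of length more than $s/2$. So $m_j-m_{j-1}\ge2sq$ for $j=1,\dots,N+1$, and since $m_{N+1}\le n$, condition (i) holds. If $(x,m_j]$ is the window ending at $m_j$, then $0\le m_j-s\le x$. Condition (ii) now follows from (4). □

Define the *deficit* of an assignment $\pi$ at level $j$ by $\mathrm{def}_j(\pi)=m_j-|\pi\cap G_j|$. It is always non-negative.

**Lemma 2** *Every assignment $\pi$ satisfies*

$$\psi_w(u(\pi))=Z\sum_{j=1}^N\frac{T(m_j-\mathrm{def}_j(\pi))}{T(m_j)}.$$

*Proof* The sets $G_j$ are nested, so by (3) every pair in $G_j$ has a larger utility than every pair outside $G_j$. The pairs of $\pi\cap G_j$ therefore occupy the last $|\pi\cap G_j|$ ranks of $u^\uparrow(\pi)$. Substituting (3) into (1), the term $Z/T(m_j)$ is multiplied by the total weight of these ranks, which is $T(|\pi\cap G_j|)$. □

**Lemma 3** *Some assignment has value at least $Z\,\alpha(H)^c$.*

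*Proof* Let $S$ be a maximum independent set of $H$. In each path attached to an edge $\{x,y\}$ with $x<y$, select all even edges if $x\in S$, and all odd edges otherwise. Select also all isolated edges. Complete this matching arbitrarily into an assignment $\pi$.

Let $t_j\in S^c$, and consider a path attached to $\{x,y\}$ with $x<y$. If $x$ occurs in $t_j$, then $x\in S$, and $\pi$ has $j$ edges in $P_j^{\rm ev}$. If $y$ occurs in $t_j$, then $x\notin S$, and $\pi$ has $j$ edges in $P_j^{\rm od}$. If neither occurs, $\pi$ has $j$ edges in $P_j$ whichever parity was selected. Hence $\mathrm{def}_j(\pi)=0$. There are $\alpha(H)^c$ such tuples, and Lemma 2 gives the result. □

The converse holds for all assignments, including those that use pairs of utility 0.

**Lemma 4** *From any assignment $\pi$ one can compute in polynomial time an independent set $S$ of $H$ such that $\psi_w(u(\pi))\le2Z\,|S|^c$.*

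*Proof* Let $J=\{j:\mathrm{def}_j(\pi)<s\}$. Let $S$ be the set of vertices occurring in the tuples $t_j$, $j\in J$. If $J$ is empty, let $S$ consist of one arbitrary vertex.

Suppose that $S$ contains adjacent vertices $x<y$, occurring in $t_j$ and $t_{j'}$ respectively, with $j,j'\in J$. In each of the $2s$ paths attached to $\{x,y\}$, the set $G_j$ consists of $P_j^{\rm ev}$ and the set $G_{j'}$ consists of $P_{j'}^{\rm od}$. By Remark 1, $\pi$ cannot have both $j$ edges in the former and $j'$ edges in the latter. A deficit is the sum of non-negative deficits in the individual components. Therefore $\mathrm{def}_j(\pi)+\mathrm{def}_{j'}(\pi)\ge2s$, which contradicts $j,j'\in J$. So $S$ is independent.

In the sum of Lemma 2, a term with $j\in J$ is at most 1. A term with $j\notin J$ is at most $1/n$, by Definition 1(ii). Since $|J|\le|S|^c$ and $N\le m_N\le n$, the sum is at most $|S|^c+1\le2|S|^c$. □

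### 3.3 The approximation threshold of FOWAMA

We begin with an elementary upper bound, for which no novelty is claimed. It is in the spirit of the use of rank intervals in [8].

**Proposition 1** *FOWAMA can be approximated within $\min\{n,2\kappa(w)\}$ in polynomial time.*

*Proof* For $\lambda=1,\dots,n$, compute an assignment $\pi_\lambda$ maximizing $L_\lambda$ [5]. Return the best of them for $\psi_w$, and let $V$ be its value. If $u^*$ is the utility vector of an optimal assignment, then for every $\lambda$

$$w_\lambda L_\lambda(u^*)\le w_\lambda L_\lambda(u(\pi_\lambda))\le\psi_w(u(\pi_\lambda))\le V.$$

Each rank thus contributes at most $V$ to $\psi_w(u^*)$, which gives ratio $n$. The ranks with positive weight and a given value of $\lfloor\log_2w_i\rfloor$ form an interval. If this interval ends at $\lambda$, it contributes at most $2w_\lambda L_\lambda(u^*)\le2V$. This gives ratio $2\kappa(w)$. □

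The main theorem states that this bound is essentially the best possible, scheme by scheme.

**Theorem 1** *Fix a weight scheme and $\varepsilon\in(0,1)$. Consider FOWAMA restricted to this scheme.*

*i) If $\kappa_n\ge n^\delta$ for some $\delta>0$ and all large $n$, then it is NP-hard to approximate within $\kappa_n^{1-\varepsilon}$.*

*ii) If $\log\kappa_n/\log\log n\to\infty$ and ETH holds, then it cannot be approximated within $\kappa_n^{1-\varepsilon}$ in polynomial time.*

*Proof* Suppose that a polynomial-time algorithm achieves ratio $\kappa_n^{1-\varepsilon}$. Let $H$ be an instance of MIS. We may assume that $p$ exceeds any given constant. Put $c_0=\lceil8/\varepsilon\rceil$. We choose $n$ such that, with $b=\lceil\log_2n\rceil$,

$$\kappa_n\ge p^{c_0+3}\qquad\text{and}\qquad4(b+1)(2b+1)<p.\tag{5}$$

In case (i), take $n=p^C$ with $C=\lceil(c_0+3)/\delta\rceil$. In case (ii), take $n=2^{\lceil p^\gamma\rceil}$ for a fixed rational $\gamma\in(0,1/2)$; then $b^2=o(p)$ and $\log\kappa_n/\log p\to\infty$. In both cases (5) holds for large $p$.

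Let $c$ be the integer such that $p^{c+3}\le\kappa_n<p^{c+4}$. Then $c\ge c_0$. Since $q\le p^2/2$ and $N+1\le2p^c$, we get from (5)

$$4q(N+1)(b+1)(2b+1)\le p^{c+2}\cdot4(b+1)(2b+1)<p^{c+3}\le\kappa_n.$$

Lemma 1 therefore provides a ladder for $w^{(n)}$, and we build the instance of Subsection 3.1. This takes time polynomial in $n$, because $p^c\le\kappa_n\le n$ and $Z$ is a product of at most $n$ numbers of polynomial length.

Run the algorithm on this instance and apply Lemma 4 to its output. By Lemma 3, the resulting independent set $S$ satisfies

$$2|S|^c\ge\alpha(H)^c/\kappa_n^{1-\varepsilon}.$$

As $c\ge8/\varepsilon$, we have $\kappa_n^{1-\varepsilon}\le p^{(c+4)(1-\varepsilon)}\le p^{c(1-\varepsilon/2)}$. Taking $c$-th roots gives, for large $p$,

$$|S|\ge\frac{\alpha(H)}{2p^{1-\varepsilon/2}}\ge\frac{\alpha(H)}{p^{1-\varepsilon/3}}.$$

In case (i), $n$ is polynomial in $p$, so Zuckerman's theorem gives NP-hardness. In case (ii), MIS is approximated within $p^{1-\varepsilon/3}$ in time $2^{O(p^\gamma)}$, with $\gamma$ as small as we wish. Zuckerman's theorem gives a polynomial reduction from 3-SAT to this task, which does not depend on $\gamma$. For small enough $\gamma$, this contradicts ETH. □

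Applying Theorem 1(i) and Proposition 1 to the geometric scheme gives the threshold of the general problem.

**Corollary 1** *FOWAMA can be approximated within $n$ in polynomial time. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate within $n^{1-\varepsilon}$, even when $w_i=2^{n-i}$.*

## 4 *k*-FOWAMA: lower bounds in terms of the number of distinct weights

Let $k$-FOWAMA be the restriction of FOWAMA to vectors with $k(w)\le k$. We show that a single strict decrease in the weights can test whether several numbers, chosen in different parts of an assignment, are all equal. The following intermediate problem captures what can be done with such tests.

A *labelled network* is given by integers $h\ge1$, $d\ge2$, $D\ge1$ and $\tau=hd$, together with:

- a directed graph with $\nu>2\tau+2$ vertices, divided into non-empty layers $X_0,\dots,X_{2\tau+1}$, in which every arc goes from a layer to the next, and in which $X_0$ and $X_{2\tau+1}$ are singletons (the source and the sink);
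- a label $\ell(x)\in\{0,\dots,D\}$ for each vertex $x$;
- a map $g:\{1,\dots,\tau\}\to\{1,\dots,h\}$ taking each value exactly $d$ times.

A *route* is a path $x_0,\dots,x_{2\tau+1}$ from the source to the sink. Its *readings* are $r_i=\ell(x_{2i-1})+\ell(x_{2i})$ for $i=1,\dots,\tau$. Reading $i$ belongs to *group* $g(i)$.

> CONSISTENT ROUTE
> INSTANCE: A labelled network.
> QUESTION: Is there a *consistent* route, that is, a route whose readings are equal within each group?

### 4.1 Reduction from CONSISTENT ROUTE to FOWAMA

We use the standard representation of paths by assignments. As in [11] and [4], ranks are controlled by placing utilities in disjoint ranges.

**Definition 2** *A* layout *of a labelled network in a weight vector $w$ of size $n$ is a partition of $\{1,\dots,n\}$ into the following intervals, called blocks:*

*i) blocks $B_1,\dots,B_h$ of size $d$, on each of which $w$ is not constant;*

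*ii) singletons $\{\rho_0\},\dots,\{\rho_\tau\}$ with $w_{\rho_i}>0$;*

*iii) a block $B_0$ of size $\nu-2\tau-2$;*

*iv) $n-\nu+1$ further singletons, called spare.*

Suppose that a layout is given. Create an agent for each vertex other than the sink, and an object for each vertex other than the source. For each spare singleton, create one more agent and one more object. There are $n$ agents and $n$ objects. Put

$$M=d(\tau+1)w_1,\qquad\Gamma=2MDw_1+1,\qquad\Lambda=n(n+1)\Gamma.$$

For $1\le i\le\tau$, let $\omega_i$ be the mean of $w$ over $B_{g(i)}$, and let $\omega_0=\omega_{\tau+1}=0$. Table 1 lists the *admissible* agent–object pairs and gives each of them a block and an offset.

**Table 1** Admissible pairs (agent $x$, object $y$)

| pair | block | offset |
|---|---|---|
| arc $(x,y)$ from $X_{2i-1}$ to $X_{2i}$, $1\le i\le\tau$ | $B_{g(i)}$ | $M(\ell(x)+\ell(y))$ |
| arc $(x,y)$ from $X_{2i}$ to $X_{2i+1}$, $0\le i\le\tau$ | $\{\rho_i\}$ | $\Gamma-1-\lceil M(\omega_i\ell(x)+\omega_{i+1}\ell(y))/w_{\rho_i}\rceil$ |
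| $(x,x)$, with $x$ neither source nor sink | $B_0$ | $0$ |
| the agent and the object of a spare singleton | that singleton | $0$ |

All offsets are integers in $[0,\Gamma-1]$, because $\omega_i\le w_1$ and $w_{\rho_i}\ge1$. An admissible pair with block $B$ and offset $\theta$ has utility $\Lambda+\Gamma\min B+\theta$. Every other pair has utility 0. All utilities are less than

$$\Lambda+(n+1)\Gamma=O(n^4Dw_1^2).\tag{6}$$

Finally, with $W=\sum_iw_i$ and with $B$ ranging over all blocks, let

$$K=\Lambda W+\Gamma\sum_B(\min B)\sum_{i\in B}w_i+(\Gamma-1)\sum_{i=0}^\tau w_{\rho_i},\qquad Q=K-(\tau+1)w_1+1.$$

**Lemma 5** *There is an assignment of value at least $Q$ if and only if there is a consistent route.*

*Proof* An assignment containing a non-admissible pair has $u_1^\uparrow=0$. Since $W-w_1\le(n-1)w_1$, its value is at most

$$(\Lambda+(n+1)\Gamma)(W-w_1)\le\Lambda W-\Lambda w_1+(n+1)(n-1)\Gamma w_1<\Lambda W.$$

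On the other hand, $K\ge\Lambda W+\Gamma w_1$ and $\Gamma>\tau+1$, so $Q>\Lambda W$. We may thus consider only assignments made of admissible pairs.

These assignments correspond exactly to routes. Indeed, the source agent takes an object $x_1$ along an arc. Agent $x_1$ then cannot take its own object and must also use an arc, and so on up to the sink. On the vertices off this route, the assignment induces a permutation. This permutation is the identity, because the network has no directed cycle. Conversely, each route gives an assignment in this way.

Such an assignment has exactly $|B|$ pairs with block $B$, for every block $B$. As offsets lie in $[0,\Gamma-1]$, these pairs occupy precisely the ranks in $B$. Let $\beta_{j,1}\ge\dots\ge\beta_{j,d}$ be the weights on $B_j$, with mean $\bar\beta_j$. Let $y_{j,1}\le\dots\le y_{j,d}$ be the readings of group $j$.

The offsets in the first row of Table 1 contribute $M\sum_j\sum_a\beta_{j,a}y_{j,a}$ to the value. Those in the second row contribute

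$$(\Gamma-1)\sum_{i=0}^\tau w_{\rho_i}-M\sum_{i=0}^\tau\big(\omega_i\ell(x_{2i})+\omega_{i+1}\ell(x_{2i+1})\big)-E,$$

where the rounding error satisfies $0\le E<(\tau+1)w_1$. The second sum equals $\sum_{i=1}^\tau\omega_ir_i=\sum_j\bar\beta_j\sum_ay_{j,a}$. Hence the value of the assignment is

$$K-E-M\sum_{j=1}^h\Phi_j,\qquad\text{where }\ \Phi_j=\bar\beta_j\sum_ay_{j,a}-\sum_a\beta_{j,a}y_{j,a}.$$

The identity behind Chebyshev's sum inequality [6], which is checked by expanding the products, gives

$$\Phi_j=\frac1d\sum_{a<a'}(\beta_{j,a}-\beta_{j,a'})(y_{j,a'}-y_{j,a}).$$

All terms of this sum are non-negative.

If the route is consistent, then every $\Phi_j$ is 0. The value is then an integer larger than $K-(\tau+1)w_1$, so it is at least $Q$. Otherwise, $y_{j,d}-y_{j,1}\ge1$ for some $j$. We also have $\beta_{j,1}-\beta_{j,d}\ge1$, so $\Phi_j\ge1/d$. The value is then at most $K-M/d=Q-1$. □

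The next lemma provides layouts, first when we may choose the weights and then when they are imposed.

**Lemma 6** *Consider a labelled network. A layout can be computed in polynomial time:*

*i) in a suitable vector $w$ of size $\nu-1$, with entries in $\{0,\dots,h\}$, $k(w)=h$, and at most $2\tau$ positive entries;*

*ii) in any given vector $w$ of size $n\ge2\nu$ with $k(w)\ge4\tau+3$.*

*Proof* (i) Let $\rho_0,\dots,\rho_\tau$ be the first $\tau+1$ ranks, all with weight $h$. Place after them $B_1,\dots,B_h,B_0$, in this order. For $j\ge1$, give weight $h-j+1$ to the first rank of $B_j$ and weight $h-j$ to its other ranks. Give weight 0 to $B_0$.

(ii) At least $4\tau+2$ ranks $z<n$ satisfy $w_z>w_{z+1}$. Split $\{1,\dots,n\}$ into two intervals, each of size at least $\nu$. One of them contains $2\tau+1$ such ranks $z_1<\dots<z_{2\tau+1}$. Place $B_0$ in the other one. For $j\ge1$, let $B_j$ be the interval of size $d$ starting at $z_{(j-1)d+1}$. It ends no later than $z_{jd}$, so these intervals are disjoint. Since $d\ge2$, the weights are not constant on $B_j$. Finally, let $\rho_i=z_{\tau+1+i}$, which has positive weight. The remaining ranks are spare. □

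### 4.2 Parameterized and fine-grained complexity

We now encode two hard problems as labelled networks. The second encoding splits the variables of a formula into equal parts, a device used for example in [13]. A reading depends on both ends of an arc, so two layers of about $R$ vertices can produce $R^2$ different readings. This accounts for the factor 2 in the exponent of Theorem 2.

**Lemma 7** *Given a graph $H$ on $\{1,\dots,p\}$ and an integer $h$ with $3\le h\le p$, one can build in polynomial time a labelled network with $h$ groups, $\tau=h(h-1)$, $D=p$ and $\nu=2\tau p+2$. It has a consistent route if and only if $H$ has a clique of size $h$.*

*Proof* For each pair $i<j$ in $\{1,\dots,h\}$, create a stage of four layers, each a copy of $\{1,\dots,p\}$. Vertex $x$ has label $x$ in the first and third layers, and label 0 in the other two. From the first layer to the second, and from the third to the fourth, the arcs join equal vertices. From the second layer to the third, they join vertices adjacent in $H$. The two readings of the stage belong to groups $i$ and $j$ respectively, so $d=h-1$. Put the source, the stages and the sink in sequence, with all possible arcs at the junctions.

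A route chooses, independently in each stage, an ordered pair of adjacent vertices of $H$, and these are its two readings. A consistent route therefore exists exactly when there are $h$ pairwise adjacent vertices. □

**Lemma 8** *Let $F$ be a CNF formula with $p\ge1$ variables and $m\ge2$ clauses. Let $h\ge1$ and $R=2^{\lceil p/(2h)\rceil}$. There is a labelled network with $h$ groups, $D=R^2$ and $R<\nu\le4hmR+2$ that has a consistent route if and only if $F$ is satisfiable. It can be built in time $R^2(p+m+h)^{O(1)}$.*

*Proof* Add unused variables if necessary, and split the variables into sets $Y_1,\dots,Y_{2h}$ of size $\log_2R$. Identify the truth assignments of each $Y_i$ with $\{0,\dots,R-1\}$.

For each clause, create a stage of $2h$ layers. The vertices of its $i$-th layer are the pairs $(a,\varphi)$, where $a$ is a truth assignment of $Y_i$ and $\varphi\in\{0,1\}$. Let $\sigma_i(a)=1$ if $a$ makes a literal of the clause true, and $\sigma_i(a)=0$ otherwise. In the first layer keep only the vertices $(a,\sigma_1(a))$, and in the last layer only the vertices $(a,1)$. Join $(a,\varphi)$ in layer $i$ to $(a',\varphi')$ in layer $i+1$ when $\varphi'=\max\{\varphi,\sigma_{i+1}(a')\}$. The paths through the stage then correspond to the truth assignments $(a_1,\dots,a_{2h})$ that satisfy the clause.

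Give $(a,\varphi)$ the label $Ra$ in odd layers and the label $a$ in even layers. Put the $j$-th reading of each stage in group $j$, so that $d=m$. Connect the stages as in Lemma 7. The $j$-th reading of a stage is $Ra_{2j-1}+a_{2j}$, which determines both $a_{2j-1}$ and $a_{2j}$. Hence a route is consistent exactly when it uses the same truth assignment in all stages. □

**Theorem 2**

*i) FOWAMA is W[1]-hard with parameter $k=k(w)$, and even with the number of positive entries of $w$ as the parameter. This holds with weights in $\{0,\dots,k\}$ and utilities polynomial in $n$.*

*ii) Assume SETH. For every fixed $k\ge2$ and $\varepsilon>0$, $k$-FOWAMA cannot be solved in time $O(n^{2k-\varepsilon})$. This holds with weights in $\{0,\dots,k\}$ and utilities in $O(n^6)$.*

*Proof* (i) Deciding whether a graph has a clique of size $h$ is W[1]-hard with parameter $h$ [2]. Lemmas 7, 6(i) and 5 give, in polynomial time, an equivalent instance of FOWAMA with $k(w)=h$ and at most $2h^2$ positive weights. Its utilities are polynomial in $n$ by (6), since $D\le n$ and $w_1\le n$.

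(ii) Suppose that such an algorithm exists, with $\varepsilon<1$ without loss of generality. Fix $r$, and let $F$ be an $r$-CNF formula with $p$ variables. After removing repetitions it has $p^{O(1)}$ clauses, and we may assume that it has at least two. Apply Lemma 8 with $h=k$, and then Lemmas 6(i) and 5. We obtain an equivalent instance of $k$-FOWAMA with

$$R\le n\le2^{p/(2k)}p^{O(1)}.$$

Since $D=R^2\le n^2$ and $w_1=k$, its utilities are in $O(n^6)$ by (6). Writing the instance takes time $n^2p^{O(1)}\le2^{p/2}p^{O(1)}$. Solving it takes time $2^{(1-\varepsilon/(2k))p}p^{O(1)}$. The saving in the exponent does not depend on $r$, which contradicts SETH. □

The same reduction applies when the weights are imposed.

**Theorem 3** *Fix a weight scheme, and consider FOWAMA restricted to it.*

*i) If $k_n\ge f(n)$ for a computable, non-decreasing and unbounded function $f:\mathbb N\to\mathbb N$, then the problem is not in P unless FPT = W[1].*

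*ii) If $k_n\ge n^\delta$ for some $\delta>0$ and all large $n$, then the problem is NP-complete. It is strongly NP-complete if, in addition, the weights are polynomially bounded, as in the Gini scheme.*

*Proof* Given a graph $H$ and an integer $h$ with $3\le h\le p$, build the network of Lemma 7. Let $n$ be the least integer with $n\ge2\nu$ and $k_n\ge4h^2$. Since $4h^2\ge4\tau+3$, Lemmas 6(ii) and 5 give an instance with weights $w^{(n)}$ whose answer is positive exactly when $H$ has a clique of size $h$. Finding $n$ and building the instance take time polynomial in $n$.

In case (i), $n\le\max\{2\nu,n_h\}$, where $n_h=\min\{n':f(n')\ge4h^2\}$ is a computable function of $h$. A polynomial algorithm for the scheme would thus give an FPT algorithm for the clique problem.

In case (ii), $n$ is polynomial in $p$, so we have a polynomial reduction from the clique problem, which is NP-complete [3]. Membership in NP is clear. If the weights are polynomially bounded, then so are the utilities, by (6), and so is $Q$. □

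When $k_n$ is bounded, the algorithm of [11] runs in polynomial time. Theorem 3(i) is a near converse of this fact: under FPT ≠ W[1], any computable rate of growth of $k_n$, however slow, excludes a polynomial algorithm.

## 5 Conclusion

Two counts attached to the weight vector govern the difficulty of fair OWA assignment. The number $\kappa$ of orders of magnitude governs approximation. The best polynomial-time ratio lies between $\kappa^{1-\varepsilon}$ and $2\kappa$ for every scheme in which $\kappa$ grows polynomially (if P ≠ NP), or faster than every power of $\log n$ (under ETH). For the general problem, it lies between $n^{1-\varepsilon}$ and $n$ if P ≠ NP. The number $k$ of distinct positive values governs exact solution. The problem is W[1]-hard in $k$, and under SETH the best exponent for fixed $k\ge2$ lies between $2k$ and $2k+3$.

Since $\kappa(w)\le1+\log_2w_1$, Theorem 1 requires weights of superpolynomial magnitude, and Proposition 1 shows that this is unavoidable for such ratios. It remains to determine the approximability of all schemes with polylogarithmic $\kappa_n$, and in particular which of them admit an approximation scheme. Closing the additive gap in the exponent for $k$-FOWAMA is another open question.
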